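# Tolling Empty Seats: A Tight Worst-Case Analysis of High-Occupancy Toll Lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines the worst-case welfare of high-occupancy toll (HOT) lanes. A share $\rho$ of road capacity is tolled, and travelers with arbitrarily distributed, bounded values of time and carpool disutilities ride in vehicles of up to $M$ people. Latency is a convex differentiable function of flow per unit of capacity, and tolls count as transfers. For fixed routes, we give an explicit toll per empty seat under which every equilibrium is at least as efficient as optimal congestion pricing of an undivided road with $\rho+(1-\rho)/M$ times the capacity. The only preference data that the toll uses is the total value of time on each segment. No choice of HOT tolls guarantees a larger factor, even with full information. We also find the exact factor for every schedule of carpool discounts, and prove that tolling in proportion to empty seats is the unique best schedule. For $M=3$, this is the schedule of California's I-880: full price for one occupant, half for two, and nothing for three. With route choice, the best factor drops to $\rho$, and the only schedule that attains it gives no carpool discount.

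## 1 Introduction

A high-occupancy toll (HOT) lane prices part of a highway and leaves the other lanes free. Its operator chooses the toll for solo drivers and the discounts for carpools. The free lanes limit what these choices can achieve, because any traveler can avoid the toll without carpooling.

Zhang, Yang and Wu [1] modeled this design problem on a highway with several segments and occupancy levels, where travelers differ in both value of time and carpool disutility. They estimated the preference distribution for California's I-880 and optimized the tolls by enumeration, subject to equilibrium constraints. Our goal is to answer the design question for all preference distributions at once. How well can a HOT lane be guaranteed to perform, which tolls achieve that guarantee, and what should carpools pay?

We measure performance in units of capacity. A family of tolls *guarantees* $c$ if it can always match the social cost of optimal congestion pricing on an undivided road with $c$ times the capacity. Social cost consists of time costs and carpool disutilities, and latency depends on flow per unit of capacity.

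In the first part (Sec. 2–3), routes are fixed, as in [1], and latencies are convex and differentiable. With HOT share $\rho$ and maximum occupancy $M$, we prove that the best guarantee is exactly
$$\kappa=\rho+\frac{1-\rho}{M}. \tag{1}$$
In the worst case, therefore, a HOT lane is worth one optimally priced lane, and a free lane is worth $1/M$ of one. An explicit toll on empty seats attains $\kappa$ in every equilibrium. It requires neither the origin-destination matrix nor any information on carpool disutilities. An operator who knows the whole instance, optimizes every toll and selects the best equilibrium cannot guarantee more.

We then compute the exact guarantee of every discount schedule, that is, every nonincreasing list of the fractions of the solo toll paid at each occupancy level. Only the schedule proportional to empty seats attains $\kappa$. A tolled lane without discounts guarantees $\max\{\rho,1/M\}$, and an untolled road guarantees $1/M$.

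In the second part (Sec. 4–5), we allow route choice on an arbitrary network. The best guarantee becomes $\rho$, and every carpool discount lowers it. A two-part toll, charged on empty seats and on occupants, attains the best guarantee in both settings. These network results use full information and a selected equilibrium. We close by evaluating the formulas for I-880.

*Related Literature.* Pricing beside an untolled alternative is a classical second-best problem [2, 3, 4]. Yang and Huang [5] and Konishi and Mun [6] added carpooling on a single highway. Small, Winston and Yan [7] compared HOT lanes with the pricing of all lanes using estimated preferences, and Hughes and Kaffine [8] showed that induced demand can cancel the benefit of encouraging carpools. This literature gives optimality conditions and comparisons for particular models. When all roads can be priced, efficient carpooling equilibria are studied in [9, 10].

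Worst-case bounds are known for taxes on a single road with ride sharing [11], for tolls with exogenous vehicle types [12], and for static tolls at a bottleneck [13]. Closest to our question, Li, Skopalik and Uetz [14] show that an optional paid priority service can achieve the optimum for linear latencies and homogeneous users. Their priority users are not confined to a share of the capacity, and they do not carpool. To our knowledge, no earlier work gives a tight welfare guarantee for HOT lanes or ranks carpool discounts by such a guarantee.

We use three established ideas. Comparison with a handicapped optimum follows the bicriteria bound of Roughgarden and Tardos [15]. Lemma 1 is a smoothness argument in the sense of [16]. The tolls in Sec. 4 are prices for flow constraints, as in work on heterogeneous users [17, 18, 19].

## 2 The basic model

Let $E$ be a finite set of road segments. Each has a HOT lane with capacity share $\rho\in(0,1)$ and an ordinary lane with share $1-\rho$. The *load* of a lane is its vehicle flow divided by its capacity share. A lane of segment $e$ with load $z$ has latency $\ell_e(z)$.

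**Assumption 1.**

(a) Each $\ell_e:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing.

(b) Each $\ell_e$ is convex and continuously differentiable.

The Bureau of Public Roads (BPR) functions calibrated in [1] have this form. Both parts of the assumption are in force until Sec. 4.

Travelers are nonatomic agents. An agent's type $\theta=(r,\beta,\gamma)$ consists of a route $r\subseteq E$, a value of time $\beta\in[0,\bar\beta]$, and a disutility $\gamma_m\in[0,\bar\gamma]$ for each occupancy level $m\in\{1,\dots,M\}$. Here $M\ge2$ and $\gamma_1=0$. Types follow an arbitrary Borel measure $\mu$ of finite total mass $D$. In [1], routes are intervals of a highway and preferences have positive densities.

An action $a$ specifies an occupancy level $m$ and a lane $a_e\in\{\mathrm h,\mathrm o\}$ for each $e\in r$. A *strategy distribution* $\sigma$ is a measure on type-action pairs with marginal $\mu$. A unit mass of agents at level $m$ makes up $1/m$ vehicles. Let $x_{\mathrm h,e,m}$ and $x_{\mathrm o,e,m}$ be the vehicle flows at level $m$, with sums $x_{\mathrm h,e}$ and $x_{\mathrm o,e}$ over $m$. Write
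$$z_{\mathrm h,e}=\frac{x_{\mathrm h,e}}{\rho},\qquad z_{\mathrm o,e}=\frac{x_{\mathrm o,e}}{1-\rho},\qquad z_e=\min\{z_{\mathrm h,e},z_{\mathrm o,e}\}.$$
The masses of agents in the two lanes are $n_{\mathrm h,e}$ and $n_{\mathrm o,e}$, and $N_e$ is their sum. Let $B_e=\int\beta\,\mathbf 1_{e\in r}\,d\mu$ be the total value of time on $e$. Since routes are fixed, $N_e$ and $B_e$ do not depend on $\sigma$.

A vehicle at level $m$ pays $\tau_{e,m}\ge0$ in the HOT lane of $e$, and its occupants share the payment. An agent's cost is
$$C_a(\sigma,\theta)=\gamma_m+\sum_{e\in r}\Big(\beta\,\ell_e(z_{a_e,e})+\frac{\tau_{e,m}}{m}\mathbf 1_{a_e=\mathrm h}\Big).$$

**Definition 1.** The *gap* of $\sigma$ is $G(\sigma)=\int\big(C_a(\sigma,\theta)-\min_{a'}C_{a'}(\sigma,\theta)\big)\,d\sigma$. We call $\sigma$ a *Wardrop equilibrium* if $G(\sigma)=0$.

Tolls may depend on the flows, in which case they are evaluated at $\sigma$. An equilibrium under such a rule remains an equilibrium when the tolls are frozen at their current values.

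The total cost is $U(\sigma)=\int C_a(\sigma,\theta)\,d\sigma$, and the revenue is $R(\sigma)=\sum_{e,m}\tau_{e,m}x_{\mathrm h,e,m}$. These are two of the objectives in [1]. Their difference $S=U-R$ is the *social cost*.

We now define the benchmark. A *plan* $\pi$ assigns occupancy levels to the agents, possibly splitting a type. It has vehicle flows $y_{e,m}$ with sums $y_e$, and total carpool disutility $\Gamma(\pi)$. The optimal social cost of an undivided road with capacity $c>0$ is
$$\mathrm{OPT}(c)=\min_\pi\Big\{\Gamma(\pi)+\sum_e B_e\,\ell_e(y_e/c)\Big\}. \tag{2}$$
The first-order conditions of this convex program say that an optimal plan is an equilibrium when every vehicle pays the marginal-cost toll $B_e\ell_e'(y_e/c)/c$. Thus $\mathrm{OPT}(1)$ is the outcome of classical congestion pricing on all lanes. The benchmark has one latency per segment and does not sort agents into lanes of different speeds.

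**Definition 2.** Fix $\rho$ and $M$. A family of toll vectors *guarantees* $c>0$ if, in every instance, some vector in the family has an equilibrium with $S\le\mathrm{OPT}(c)$. Its *capacity guarantee* is the supremum of such $c$, or zero if there is none.

Since $\mathrm{OPT}$ is nonincreasing, a larger guarantee is stronger.

## 3 Optimal guarantees and carpool discounts

### 3.1 The empty-seat toll

Any agent can adopt the occupancy level assigned by a plan and take the less loaded lane of each segment. Summing over agents gives the following comparison.

**Lemma 1.** *For all nonnegative tolls, every strategy distribution $\sigma$ and every plan $\pi$,*
$$S(\sigma)\le G(\sigma)+\Gamma(\pi)+\sum_e\Big(B_e\ell_e(z_e)+\sum_m\tau_{e,m}\,(y_{e,m}-x_{\mathrm h,e,m})\Big).$$

A vehicle at level $m$ has $M-m$ empty seats. The *empty-seat toll* charges the same amount for each of them:
$$\tau_{e,m}=(M-m)\,\frac{B_e\,\ell_e'(z_e)}{1+\rho(M-1)}. \tag{3}$$
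The denominator equals $M\kappa$.

**Theorem 1.** *Suppose that routes are fixed and Assumption 1 holds.*

*(a) Under the toll (3), an equilibrium exists. Every strategy distribution satisfies $S(\sigma)\le\mathrm{OPT}(\kappa)+G(\sigma)$. In particular, every equilibrium satisfies $S\le\mathrm{OPT}(\kappa)$.*

*(b) Let $c>\kappa$. On a single segment with any demand $D>0$ and any strictly increasing latency satisfying Assumption 1, there is a positive preference density on a box for which every equilibrium under every toll vector has $S>\mathrm{OPT}(c)$. This holds even if negative HOT tolls are allowed.*

*Hence the capacity guarantee of the family of all tolls is $\kappa$.*

We explain the argument here and give all proofs in Appendix A. Under (3), the toll term in Lemma 1 is proportional to the number of empty seats in the plan minus the number in the HOT lane. Dropping the index $e$, this difference is
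$$(My-N)-(Mx_{\mathrm h}-n_{\mathrm h})=My-Mx_{\mathrm h}-n_{\mathrm o}\le M(y-\kappa z), \tag{4}$$
because $x_{\mathrm h}\ge\rho z$ and $n_{\mathrm o}\ge(1-\rho)z$. The price in (3) turns the resulting bound into a tangent line of $\ell_e$, and convexity finishes part (a).

For part (b), note that on a single segment nobody has a reason to carpool in the ordinary lane. At load $z$, the two lanes then carry at most $(\rho M+1-\rho)z=M\kappa z$ agents, as many as a road of capacity $\kappa$ with full vehicles. Part (a) shows that heterogeneous preferences and overlapping trips add nothing to this worst-case loss.

**Corollary 1.** *If routes are fixed and the latencies are polynomials of degree at most $d\ge1$ with nonnegative coefficients, every equilibrium under (3) has $S\le\kappa^{-d}\,\mathrm{OPT}(1)$. No choice of tolls achieves a smaller factor on all such instances.*

The rule tolerates estimation error. If it uses a value in $[B_e,\lambda B_e]$ in place of each $B_e$, every equilibrium has $S\le\lambda\,\mathrm{OPT}(\kappa)$.

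### 3.2 Comparison of discount schedules

A *discount schedule* is a vector $s$ with $1=s_1\ge s_2\ge\dots\ge s_M\ge0$. It defines the family of tolls $\tau_{e,m}=t_es_m$, where the solo tolls $t_e\ge0$ can be chosen freely. For $\alpha\in[0,1]$, put
$$w_m=(1-\alpha)m+\alpha s_m,\qquad W(\alpha)=\max_m w_m,\qquad K(\alpha)=(1-\alpha)(1-\rho)+\rho\min_m w_m.$$
Note that $W(\alpha)\ge w_1=1$. The next lemma extends (4).

**Lemma 2.** *With fixed routes, for every $\sigma$, $\pi$, $e$ and $\alpha\in[0,1]$,*
$$\alpha\sum_m s_m(y_{e,m}-x_{\mathrm h,e,m})\le W(\alpha)\,y_e-K(\alpha)\,z_e.$$

The best of these inequalities gives the exact guarantee.

**Theorem 2.** *Suppose that routes are fixed and Assumption 1 holds. The capacity guarantee of a discount schedule $s$ is*
$$g(s)=\max_{\alpha\in[0,1]}\frac{K(\alpha)}{W(\alpha)}. \tag{5}$$
*More precisely:*

*(a) Let $\alpha$ attain (5), and set $t_e=\alpha B_e\ell_e'(z_e)/K(\alpha)$. An equilibrium exists, and every equilibrium has $S\le\mathrm{OPT}(g(s))$.*

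*(b) For each $c>g(s)$, there is a single-segment instance, with a monomial latency and a positive preference density on a box, in which every equilibrium under every solo toll has $S>\mathrm{OPT}(c)$.*

*(c) We have $1/M\le g(s)\le\kappa$. Moreover, $g(s)=\kappa$ if and only if*
$$s_m=\frac{M-m}{M-1}\quad\text{for all } m.$$

The proof of (b) applies the minimax theorem to (5) to find two mixtures of occupancy levels. One is used by the benchmark, and the other bounds the revenue of the HOT lane. We then choose disutilities so that a low toll overloads the road, while a higher toll leaves the agents with costs that the revenue does not offset. The degree of the monomial depends on $c$ and $s$.

### 3.3 The choice of performance measure

One could instead count tolls as losses, or ask what fraction of the gain from full pricing a HOT lane secures. Neither measure separates HOT lanes from an untolled road in the worst case.

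**Proposition 1.** *Suppose that routes are fixed and Assumption 1 holds.*

*(a) The capacity guarantee of zero tolls is $1/M$. If $U$ replaces $S$ in Definition 2, the capacity guarantee of all nonnegative tolls is also $1/M$.*

*(b) For every $\epsilon>0$, there is an instance with untolled equilibrium cost $S_0>\mathrm{OPT}(1)$ in which every equilibrium under nonnegative tolls has $S_0-S\le\epsilon\,(S_0-\mathrm{OPT}(1))$.*

## 4 Extensions to general networks with route choice

We now let each type specify a nonempty set of routes, such as all paths between two nodes. Actions and plans include a choice of route. A separate segment with constant latency can represent transit or staying home, so the model includes elastic demand.

The mass $N_e$ and the total value of time $B_e$ now depend on the routing. In (2) and Lemma 1, $B_e$ means the value $B_e(\pi)$ under the plan. With this reading, Lemma 1 still holds. The count (4) can fail, because a segment may carry more agents in equilibrium than under the plan.

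**Theorem 3.** *Allow route choice, and suppose that Assumption 1(a) holds.*

*(a) The capacity guarantee of a discount schedule $s$ is $\rho s_M$, and that of all nonnegative tolls is $\rho$. Thus $s=(1,\dots,1)$ is the unique best schedule.*

*(b) For every plan $\pi$, there are prices $t_e,f_e\ge0$ and an equilibrium $\sigma$ under the two-part toll $\tau_{e,m}=t_e(M-m)+f_em$ such that*
$$S(\sigma)\le\Gamma(\pi)+\sum_eB_e(\pi)\,\ell_e\Big(\min\Big\{\frac{y_e}{\rho},\ \frac{y_e+\Delta_e/M}{\kappa}\Big\}\Big),$$
*where $\Delta_e=N_e(\sigma)-N_e(\pi)$.*

In part (a), a discount lets carpools with good alternatives displace solo drivers who value the road more. The ordinary lane can fill with diverted traffic until it yields no surplus.

In part (b), $\Delta_e$ measures the diverted traffic. It vanishes for fixed routes. Two-part tolls therefore guarantee $\kappa$ with fixed routes and $\rho$ with route choice, in both cases without convexity. Unlike (3), these tolls depend on a target plan, and the theorem concerns one of their equilibria.

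## 5 HOT design on California I-880

The part of I-880 studied in [1] has one HOT lane and three ordinary lanes. It is modeled there with fixed routes and $M=3$. Two-person vehicles pay half the toll and three-person vehicles pay nothing, so its schedule is $s=(1,\tfrac12,0)$. By Theorem 2, this is the unique schedule with the best capacity guarantee, for every $\rho$.

Table 1 compares it with other common formats. The entries follow by evaluating (5) at $\alpha\in\{0,\tfrac12,\tfrac23,1\}$. For these schedules, $K/W$ is linear-fractional, and hence monotone, between consecutive points of this set.

| Format | Schedule $s$ | Guarantee | 1 HOT lane | 2 HOT lanes | 3 HOT lanes |
|---|---|---|---|---|---|
| No toll | none | $1/3$ | $4/3$ | $4/3$ | $4/3$ |
| No discount | $(1,1,1)$ | $\max\{\frac13,\rho\}$ | $4/3$ | $2$ | $3$ |
| All carpools free | $(1,0,0)$ | $\frac{1+\rho}3$ | $5/3$ | $2$ | $7/3$ |
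| Only full vehicles free | $(1,1,0)$ | $\max\{\frac{1+\rho}3,\frac{1+2\rho}4\}$ | $5/3$ | $2$ | $5/2$ |
| Empty-seat toll | $(1,\frac12,0)$ | $\frac{1+2\rho}3$ | $2$ | $8/3$ | $10/3$ |

*Table 1: Fixed-route guarantees for $M=3$. The last three columns give the equivalent number of optimally priced lanes on a four-lane road.*

With one HOT lane, (3) sets the solo toll to $\frac43B_e\ell_e'(z_e)$. In every equilibrium, the four lanes are then at least as efficient as two optimally priced lanes. These statements concern the model's worst case and do not evaluate the toll levels actually charged on I-880.

## 6 Concluding remarks

We have determined the capacity guarantee of HOT lanes, and of every carpool discount schedule, with and without route choice. The unique best schedule charges for empty seats when routes are fixed, and charges all vehicles equally when traffic can divert.

The guarantee does not say that (3) is optimal in each instance. For example, if the benchmark plan has mean occupancy at most $1/\kappa$ on every segment, an untolled road also meets the bound of Theorem 1. Calibration as in [1] remains useful when reliable data are available. Two questions remain open here: how to rank the schedules for a fixed BPR exponent, and what can be guaranteed against a benchmark that prices each lane separately.

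## Appendix A. Proof of Results

We omit the index $e$ when only one segment is under discussion. The first two proofs allow route choice and use only Assumption 1(a).

*Proof of Lemma 1.* Suppose that $\pi$ assigns route $r$ and level $m$ to an agent. The agent can make these choices and take a lane of load $z_e$ on each $e\in r$. Since tolls are nonnegative,
$$\min_{a'}C_{a'}(\sigma,\theta)\le\gamma_m+\sum_{e\in r}\Big(\beta\ell_e(z_e)+\frac{\tau_{e,m}}m\Big).$$
Integrate with respect to $\pi$. The left side depends only on the type, so its integral is $U(\sigma)-G(\sigma)$. The right side integrates to $\Gamma(\pi)+\sum_eB_e(\pi)\ell_e(z_e)+\sum_{e,m}\tau_{e,m}y_{e,m}$. Subtracting $R(\sigma)$ proves the lemma. $\square$

The next lemma uses the standard distributional argument for equilibrium existence [20].

**Lemma 3.** *(a) If the tolls are continuous functions of the flows, an equilibrium exists.*

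*(b) Let $s^1,\dots,s^J\in\mathbb R_{\ge0}^M$, and let $\pi$ be a plan. There are prices $t_e^j\ge0$ and an equilibrium under the tolls $\tau_{e,m}=\sum_jt^j_es^j_m$ such that, for all $e$ and $j$,*
$$X_e^j:=\sum_ms^j_m(x_{\mathrm h,e,m}-y_{e,m})\le0,\qquad t_e^jX_e^j=0.$$

*Proof of Lemma 3.* We use Glicksberg's theorem [21]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

(a) The type space is compact and there are finitely many actions. Hence the strategy distributions form a convex weak\*-compact set. The function $(\sigma,\sigma')\mapsto\int C_a(\sigma,\theta)\,d\sigma'$ is linear in $\sigma'$. It is jointly continuous, being a finite sum of continuous functions of $\sigma$ multiplied by integrals of continuous functions against $\sigma'$. Its minimizers over $\sigma'$ are exactly the distributions concentrated on best responses. The correspondence that maps $\sigma$ to these minimizers has a fixed point, which is an equilibrium.

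(b) Choose $T>0$ with $Ts_m^j/m>\bar\beta\max_e\ell_e(D/(1-\rho))$ whenever $s^j_m>0$. Add the prices to the fixed-point problem, letting each $t_e^j$ maximize $t_e^jX_e^j$ over $[0,T]$.

At a fixed point, $X_e^j>0$ would force $t_e^j=T$. Every agent at a level with $s_m^j>0$ would then strictly prefer the ordinary lane of $e$, giving $X_e^j\le0$, a contradiction. Thus $X_e^j\le0$. If $X_e^j<0$, the maximizing price is zero. $\square$

*Proof of Theorem 1.* (a) Existence follows from Lemma 3(a). Let $\pi$ attain $\mathrm{OPT}(\kappa)$. Since routes are fixed, $\sum_mmy_m=N=n_{\mathrm h}+n_{\mathrm o}$ on each segment. Thus (4) reads
$$\sum_m(M-m)(y_m-x_{\mathrm h,m})\le M(y-\kappa z).$$
Multiplying by $B\ell'(z)/(M\kappa)\ge0$ and using convexity gives
$$B\ell(z)+\sum_m\tau_m(y_m-x_{\mathrm h,m})\le B\Big(\ell(z)+\ell'(z)\Big(\frac y\kappa-z\Big)\Big)\le B\,\ell(y/\kappa). \tag{6}$$
Lemma 1 now gives $S\le\mathrm{OPT}(\kappa)+G$.

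If the rule uses $\hat B\in[B,\lambda B]$, then (6) holds with $\hat B$ in its last two expressions. This proves the statement about estimation error.

(b) Let $\epsilon\in(0,1)$. Take a positive density for $(\beta,\gamma_2,\dots,\gamma_M)$ on $[0,2]\times[0,\epsilon]^{M-1}$ under which the agents with $\beta\in[1,1+\epsilon]$ have mass $D'=(1-\epsilon)D$. Then $B\le(1+2\epsilon)D$. Assigning level $M$ to everyone gives
$$\mathrm{OPT}(c)\le\epsilon D+(1+2\epsilon)D\,\ell\Big(\frac{D}{Mc}\Big). \tag{7}$$

Consider an equilibrium under arbitrary real tolls. Almost every agent has $\gamma_m>0$ for all $m\ge2$, so the ordinary lane carries only solo drivers. Let $n'_{\mathrm o}$ and $n'_{\mathrm h}$ be the masses of agents with $\beta\in[1,1+\epsilon]$ in the two lanes. Then $z_{\mathrm o}\ge n'_{\mathrm o}/(1-\rho)$ and $z_{\mathrm h}\ge n'_{\mathrm h}/(\rho M)$.

The function $\varphi(z)=z\ell(z)$ is convex, and $(1-\rho)+\rho M=M\kappa$. By Jensen's inequality,
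$$S\ge(1-\rho)\,\varphi\Big(\frac{n'_{\mathrm o}}{1-\rho}\Big)+\rho M\,\varphi\Big(\frac{n'_{\mathrm h}}{\rho M}\Big)\ge D'\,\ell\Big(\frac{D'}{M\kappa}\Big). \tag{8}$$
Since $c>\kappa$ and $\ell$ is strictly increasing, the right side of (8) exceeds that of (7) for small $\epsilon$. $\square$

*Proof of Corollary 1.* Such polynomials satisfy $\ell(y/\kappa)\le\kappa^{-d}\ell(y)$, so $\mathrm{OPT}(\kappa)\le\kappa^{-d}\,\mathrm{OPT}(1)$. For tightness, take $\ell(z)=z^d$, compare (8) with (7) at $c=1$, and let $\epsilon\to0$. $\square$

*Proof of Lemma 2.* Fixed routes give $\sum_mm(y_m-x_{\mathrm h,m})=n_{\mathrm o}$. Therefore
$$\alpha\sum_ms_m(y_m-x_{\mathrm h,m})=\sum_mw_my_m-\sum_mw_mx_{\mathrm h,m}-(1-\alpha)n_{\mathrm o}.$$
The first sum on the right is at most $W(\alpha)y$. The second is at least $\rho z\min_mw_m$, and $n_{\mathrm o}\ge(1-\rho)z$. $\square$

*Proof of Theorem 2.* (a) Taking $\alpha=0$ in (5) shows that $g(s)\ge1/M$. Hence $K(\alpha)>0$ at a maximizer, and the rule is well defined. Lemma 3(a) gives existence. By Lemma 2,
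$$\sum_m\tau_m(y_m-x_{\mathrm h,m})\le B\ell'(z)\Big(\frac{y}{g(s)}-z\Big).$$
So (6) holds with $g(s)$ in place of $\kappa$, and Lemma 1 gives the bound.

(b) We first construct an instance with identical agents, and then perturb it.

**Step 1: two occupancy mixtures.** Let $H$ be the convex hull of the points $(m,s_m)$. For $\alpha\in[0,1]$ and $(k,u),(b,v)\in H$, define
$$F=(1-\alpha)\big(cb-(1-\rho)-\rho k\big)+\alpha\,(cv-\rho u).$$
For fixed $\alpha$, the maximum of $F$ over $H\times H$ is $cW(\alpha)-K(\alpha)\ge c-g(s)>0$. The function $F$ is affine in $\alpha$ and affine in the pair of points. By the minimax theorem, one pair makes $F$ positive for every $\alpha$. Taking $\alpha=0$ and $\alpha=1$, we obtain, for some $\eta>0$,
$$cb>(1+\eta)(1-\rho+\rho k),\qquad cv>(1+\eta)\rho u. \tag{9}$$

**Step 2: the instance.** Put $D=cb$, and choose $\epsilon\in(0,1)$ so small that
$$V:=D-cv+2\epsilon D<D-(1+\eta)\rho u. \tag{10}$$
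All agents have
$$\beta=1,\qquad\gamma_m=1-\frac{s_m}m+\epsilon\Big(1-\frac1m\Big).$$
Thus $\gamma_1=0$ and $0<\gamma_m<2$ for $m\ge2$. Let $\ell(z)=\epsilon z^d$, where the integer $d$ is so large that $\min\{\rho,1-\rho\}\,\epsilon(1+\eta)^d>D$.

Write $(b,v)=\sum_m\lambda_m(m,s_m)$ as a convex combination. The plan with $y_m=c\lambda_m$ carries $cb=D$ agents in $c$ vehicles. At capacity $c$, its time cost is $\epsilon D$. Its disutility is $\sum_mmy_m\gamma_m=D-cv+\epsilon(D-c)$. Hence $\mathrm{OPT}(c)\le V$.

**Step 3: every equilibrium has $S>V$.** Suppose that an equilibrium under tolls $ts_m$ has $S\le V$. Since $V<D$, the choice of $d$ forces both loads to be at most $1+\eta$. Only solo drivers use the ordinary lane, so $n_{\mathrm o}\le(1+\eta)(1-\rho)$. By (9),
$$n_{\mathrm h}=D-n_{\mathrm o}>(1+\eta)\rho k\ge kx_{\mathrm h}.$$
The HOT lane is therefore used, and its mean occupancy $k'=n_{\mathrm h}/x_{\mathrm h}$ satisfies $k'>k\ge1$. Put $u'=\sum_ms_mx_{\mathrm h,m}/x_{\mathrm h}$.

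An agent's cost in the HOT lane at level $m$ is
$$\ell(z_{\mathrm h})+1+\epsilon+q_m,\qquad q_m=\frac{(t-1)s_m-\epsilon}{m}.$$
Only levels that attain $q=\min_mq_m$ are used in this lane. If $t\le1$, then $q_m$ is strictly increasing in $m$, which contradicts $k'>1$. Hence $t>1$ and $q\ge-\epsilon$.

We have $(t-1)s_m-\epsilon\ge qm$ for all $m$, with equality at the levels used. Averaging gives
$$(t-1)u-\epsilon\ge qk,\qquad(t-1)u'-\epsilon=qk'. \tag{11}$$
We claim that $u'\le u$. If $q\le0$, then (11) gives $(t-1)(u-u')\ge q(k-k')\ge0$. If $q>0$, the numerators of the $q_m$ are positive and nonincreasing. Then only level $M$ is used, and $u'=s_M\le u$.

The agents are identical, so all have the equilibrium cost of a HOT user. Thus $U\ge D(1+\epsilon+q)$. By (11), the revenue is $R=tu'x_{\mathrm h}=u'x_{\mathrm h}+qn_{\mathrm h}+\epsilon x_{\mathrm h}$. It follows that
$$S\ge D-u'x_{\mathrm h}+(q+\epsilon)n_{\mathrm o}+\epsilon(n_{\mathrm h}-x_{\mathrm h})\ge D-(1+\eta)\rho u>V,$$
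where the last step is (10). This is a contradiction.

**Step 4: positive densities.** Take measures $\mu_i$ of mass $D$, with positive densities on $[0,2]^M$, that converge weakly to the point mass of Step 2. Using the occupancy shares of the plan above gives $\limsup_i\mathrm{OPT}_i(c)\le V$.

Suppose that each $\mu_i$ has a solo toll $t_i$ and an equilibrium $\sigma_i$ with $S(\sigma_i)\le\mathrm{OPT}_i(c)$. We may assume that $t_i\le T$, with $T$ as in the proof of Lemma 3. Indeed, for $t\ge T$ every action with a positive toll is strictly dominated, so the equilibria and their social costs do not depend on $t$.

By compactness, a subsequence of $(t_i,\sigma_i)$ converges. Both $G$ and $S$ are continuous in $(t,\sigma)$. The limit is therefore an equilibrium of the instance in Step 2 with $S\le V$, contrary to Step 3. Hence some $\mu_i$ has the required property.

(c) The lower bound was noted in (a). Since $W(\alpha)\ge w_M\ge(1-\alpha)M$,
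$$\frac{K(\alpha)}{W(\alpha)}=\rho\,\frac{\min_mw_m}{W(\alpha)}+(1-\rho)\,\frac{1-\alpha}{W(\alpha)}\le\rho+\frac{1-\rho}M.$$
Equality holds exactly when every $w_m$ equals $(1-\alpha)M$. As $w_1=1$, this means that $\alpha=1-1/M$ and $s_m=(M-m)/(M-1)$. $\square$

*Proof of Proposition 1.* (a) We always have $z_e\le x_{\mathrm h,e}+x_{\mathrm o,e}\le N_e\le My_e$. By Lemmas 1 and 3(a), zero tolls guarantee $1/M$, and they have $U=S$. It remains to find, for each $c\in(1/M,1]$, an instance in which $U>\mathrm{OPT}(c)$ in every equilibrium under nonnegative tolls.

Take one segment with $1<D<Mc$ and $\ell(z)=\epsilon z^d$. All agents have $\beta=1$ and $\gamma_m=1$ for $m\ge2$. There is a plan with exactly $c$ vehicles, at levels $1$ and $M$, in which a positive mass drives alone. Hence $\mathrm{OPT}(c)<D$ for small $\epsilon$, whatever the value of $d$.

Choose $d$ with $\epsilon D^d\ge1$. In equilibrium, either some agents carpool or some lane has load at least $D$. In both cases the agents' common cost is at least $1$, so $U\ge D$.

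(b) Take one segment with $\ell(z)=z$, and let $0<p<1-\rho$. A mass $p$ has $\beta=p^3$ and $\gamma_m=p^2$ for $m\ge2$. A mass $1-p$ has $\beta=1$ and $\gamma_m=2/(1-\rho)$ for $m\ge2$. Driving alone in the ordinary lane costs at most $\beta/(1-\rho)$, so nobody carpools in equilibrium.

The difference $\delta=z_{\mathrm o}-z_{\mathrm h}$ is nonnegative, since a slower HOT lane would be empty. We have $z_{\mathrm o}=1+\rho\delta$ and $z_{\mathrm h}=1-(1-\rho)\delta$. Counting only the second group gives
$$S\ge(1-p)z_{\mathrm o}-\delta\rho z_{\mathrm h}=1-p-p\rho\delta+\rho(1-\rho)\delta^2\ge1-p-\frac{\rho p^2}{4(1-\rho)}.$$
Without tolls, $\delta=0$ and $S_0=1-p+p^4$. Hence $S_0-S\le O(p^2)$.

Assigning level $M$ to the first group gives $\mathrm{OPT}(1)\le S_0(1-p/2)+p^3$. Thus $S_0-\mathrm{OPT}(1)\ge p/2-O(p^2)$, and the claim follows as $p\to0$. $\square$

*Proof of Theorem 3.* For the tolls and equilibrium of Lemma 3(b), the toll terms in Lemma 1 vanish. Therefore
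$$S(\sigma)\le\Gamma(\pi)+\sum_eB_e(\pi)\,\ell_e(z_e). \tag{12}$$

**Part (b).** Apply Lemma 3(b) with $s^1_m=M-m$ and $s^2_m=m$. On each segment,
$$Mx_{\mathrm h}-n_{\mathrm h}\le My-N(\pi),\qquad n_{\mathrm h}\le N(\pi).$$
Adding these inequalities gives $\rho z\le x_{\mathrm h}\le y$. Adding $N(\sigma)=n_{\mathrm h}+n_{\mathrm o}$ to the first gives $M\kappa z\le Mx_{\mathrm h}+n_{\mathrm o}\le My+\Delta$. Substitute both bounds in (12).

**Part (a): attaining the guarantees.** Suppose that $s_M>0$. Apply Lemma 3(b) to the single vector $s$ and a plan attaining $\mathrm{OPT}(\rho s_M)$. Then
$$\rho s_Mz\le\sum_ms_mx_{\mathrm h,m}\le\sum_ms_my_m\le y,$$
so (12) gives $S\le\mathrm{OPT}(\rho s_M)$. In particular, the schedule $(1,\dots,1)$ guarantees $\rho$.

**Part (a): no tolls guarantee $c>\rho$.** We may assume that $c\le1$. Choose $\epsilon,\eta\in(0,1)$ with $c(1-\epsilon)>(1+\eta)\rho$, and then $d$ with $\epsilon(1+\eta)^d>1$. A mass $2$ of agents has $\beta=1$ and $\gamma_m=2$ for $m\ge2$. They choose between a main segment with latency $\epsilon z^d$ and a bypass with constant latency $1$.

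The ordinary lane of the bypass costs $1$. Hence nobody carpools in equilibrium, and both loads on the main segment are below $1+\eta<2$. Some agents must use the bypass, so every agent has cost exactly $1$.

Only HOT users of the main segment can pay a positive toll, and each pays at most $1$. Thus $S\ge2-(1+\eta)\rho$. Sending a mass $c$ of solo drivers along the main segment gives $\mathrm{OPT}(c)\le2-c(1-\epsilon)<S$.

**Part (a): the schedule $s$ does not guarantee $c>\rho s_M$.** Choose $\eta\in(0,1)$ so small that $\omega=s_M/M+\eta$ satisfies $c>(1+\eta)\rho M\omega$. Then choose $\epsilon>0$ and $d$ with
$$c\,(1-2\epsilon/\eta)>(1+\eta)\rho M\omega,\qquad\epsilon(1+\eta)^d>\omega.$$
The main segment has latency $\epsilon z^d$ and solo toll $t$. Each of two groups chooses between this segment and a bypass of its own.

- Group 1 has mass $2M$, value of time $1$ and no carpool disutility. Its bypass has constant latency $\omega$.
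- Group 2 has mass $c$, value of time $2/\eta$, and $\gamma_m=2$ for $m\ge2$. Its bypass has constant latency $\eta/2$, and so costs $1$.

In equilibrium, both loads on the main segment are below $1+\eta$, since otherwise a used lane would be slower than both bypasses. The segment therefore carries fewer than $2M$ agents. Some of group 1 use their bypass, so that group's equilibrium cost is $\omega$. Consequently, on the main segment,
$$\ell(z_{\mathrm o})\ge\omega\ge\eta,\qquad\ell(z_{\mathrm h})+ts_M/M\ge\omega.$$

For group 2, carpooling costs at least $2$, and so does the ordinary lane of the main segment. Driving alone in its HOT lane costs more than $1$, because either $t>1$ or $\ell(z_{\mathrm h})\ge\eta$. So group 2 uses its bypass, and $U=2M\omega+c$.

Revenue comes only from a mass of at most $(1+\eta)\rho M$ agents of group 1, each paying at most $\omega$. Therefore
$$S\ge2M\omega+c-(1+\eta)\rho M\omega>2M\omega+2c\epsilon/\eta.$$
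The last expression is the cost, at capacity $c$, of sending group 1 along its bypass and group 2 along the main segment as solo drivers. Hence $S>\mathrm{OPT}(c)$. $\square$
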